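# Limits of Linear Consensus for Robust Distributed Mean Estimation with Unknown Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a network gains when its agents estimate a mean by local robust processing followed by linear consensus. Each of $m$ agents holds $t$ samples from a distribution of finite but unknown variance. The local processing is arbitrary and may use all the data of a leader, which covers the distributed algorithm of Yao and Sundaram. For small failure probability $\delta\le 1/m$ and $t\ge C\log(1/\delta)$, we show that in the worst case such a network is no more accurate than order
$$\log m+\frac{\log^3 m}{\log(1/\delta)}$$
agents pooling their data. This order is attained on uncorrupted data. When $\log(1/\delta)\ge C\log^2 m$, we also find the optimal error, up to constants, for every number of leaders and every corruption rate below $1/16$.

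## I. Introduction

Linear consensus is a standard way for agents in a network to combine their estimates [2]. Averaging $m$ independent sample means divides the variance by $m$, and consensus on a suitable graph comes close to this gain [3].

With heavy tails or corrupted samples, the sample mean has to be replaced. From $N$ samples of variance $\sigma^2$, robust estimators achieve error $O(\sigma\sqrt{\log(1/\delta)/N})$ with probability $1-\delta$ [4], [5]. The trimmed mean does so without knowing $\sigma$, and pays a further $O(\sigma\sqrt\eta)$ when a fraction $\eta$ of the data is corrupted [6], [7].

Yao and Sundaram [1] combine these tools. One agent chooses trimming thresholds, all agents trim with them, and the network runs linear consensus. For fixed thresholds, one term of their error bound shrinks by $1/\sqrt m$, but the trimming bias does not depend on $m$ [1, Theorem 3]. In this paper, we ask whether better thresholds, local estimators or consensus weights could make the whole error shrink by $1/\sqrt m$. At high confidence they cannot, and we determine how much is possible.

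Bias is known to limit the averaging of particular estimators, such as empirical risk minimizers [8]–[10]. Minsker and Strawn [11] replace the average by a robust merging step. Otsuka et al. [12, Proposition 2] show that averaging a fixed map of each input cannot tolerate arbitrary faulty workers. The closest lower bounds we know are those of Devroye et al. [5], who show that with unknown variance one estimator cannot be sub-Gaussian at all confidence levels, and Kamath et al. [13], who show that privacy forces bias. Neither treats averaging. Our bounds cover all local estimators, and they hold even when no agent is faulty.

### Contributions

First, suppose that $s$ leaders share their raw data with everyone, that $\log(1/\delta)\ge C\log^2m$, and that $t\ge C\log(1/\delta)$. We show that the optimal sampling error is of order
$$\sigma\sqrt{\frac{\log(1/\delta)}{t\,(s+\log m)}},$$
and we also determine the corruption term (Theorem 1). Thus consensus among $m$ agents is worth as much as $\log m$ additional leaders. A leaderless online algorithm attains the $\log m$ gain.

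Second, for at most one leader, uncorrupted data and $t\ge C\log(m/\delta)$, we find the optimal error for every $\delta$ below an absolute constant (Theorem 2). The lower bound remains valid under corruption. At $\delta=1/m$, the best possible speed-up is of order $\log^2m$, and we attain it with signed weights on the order statistics.

Several ingredients come from earlier work. Rare-event distributions are standard hard instances [4], [5], and analyticity of an estimator's expectation is used in [13]. The approximation problem behind Theorem 2 is of the kind studied for incomplete polynomials [15]. Our signed weights combine Chebyshev bias correction, as in [14], with majority amplification of polynomials, as in [16].

## II. Problem Formulation

### A. Data and Corruption Model

We use the model of [1]. The random variable $X$ is absolutely continuous, with unknown mean $\mu$ and unknown finite variance $\sigma^2$. By time $t$, each of $m\ge2$ agents has received $t$ samples of $X$, all independent.

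An adversary who sees the samples may replace some of them. For every agent and every $u\le t$, at most $\eta u$ of that agent's first $u$ samples are replaced. The rate $\eta\in[0,1/16)$ is known. We write $\tilde X_i$ for the vector observed by agent $i$.

Throughout,
$$\ell=\log(1/\delta),\qquad L=\log m,\qquad k=\lceil \ell/L\rceil .$$
The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

### B. Network Model

A *linear-consensus estimator with $s$ leaders* is an estimator of the form
$$\hat\mu=\sum_{i=1}^m \psi_i\big(\tilde X_i,\ (\tilde X_o)_{o\in O},\ \omega\big). \tag{1}$$
Here $\omega$ is a shared random seed independent of the data, and $O=O(\omega)$ is a set of at most $s$ agents. The measurable functions $\psi_i$ are arbitrary and may depend on $m,t,\delta,\eta$ and the graph.

In Algorithm 3 of [1], each agent's estimate is a fixed linear combination of trimmed samples, and the thresholds depend only on one randomly chosen agent. It therefore has the form (1) with $s=1$, for either threshold rule, any graph and any number of communication rounds. (Our $t$ counts all samples of an agent, including those used for thresholds.) Locally chosen thresholds and arbitrary data-independent consensus weights are covered as well.

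An estimator has *radius* $R$ if
$$\mathbb P(|\hat\mu-\mu|>R\sigma)\le\delta$$
for every $X$ and every adversary. Let $R_s=R_s(m,t,\delta,\eta)$ be the infimum of the radii of estimators (1). The *speed-up* corresponding to $R$ is $\ell/(tR^2)$. For $\eta=0$, a single agent achieves a speed-up of order $1$, and pooling all the data achieves order $m$.

## III. Trimmed Mean Estimator

For $x\in\mathbb R^t$, let $x_{[1]}\ge\dots\ge x_{[t]}$ be its sorted entries, and let $N_\pm(y)=\#\{n:\pm x_n>y\}$. Given a sequence $w(0),\dots,w(t)$ with $w(0)=w(t)=0$, define
$$g(N)=N-w(N)+w(t-N),\qquad W(x)=\frac1t\sum_{n=1}^t\big(g(n)-g(n-1)\big)x_{[n]} .$$
The weights are symmetric and sum to one. Hence $W$ commutes with translations, and
$$W(x)=\frac1t\int_0^\infty\big[g(N_+(y))-g(N_-(y))\big]\,dy. \tag{2}$$

The choice $w=0$ gives the sample mean. The choice $w(N)=N\mathbf 1\{N\le\kappa\}$, with $\kappa<t/2$, gives the mean of the sample clipped to $[x_{[t-\kappa]},x_{[\kappa+1]}]$. Following [1], we call this winsorized mean the *$\kappa$-trimmed mean*.

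A single agent trims about $\ell$ samples from each end. The next lemma shows that agents whose estimates will be averaged can trim fewer.

**Lemma 1.** *Let $\delta\le1/2$, and let $n\ge1$ and $b\ge0$ be integers. Put $q=2+\lceil2\ell/\log(2n)\rceil$ and $\kappa=q+2b$, and assume $\kappa\le t/4$. Consider $n$ independent groups of $t$ samples, with at most $b$ samples replaced in each group. On an event of probability at least $1-\delta$ that depends only on the clean samples, the average of the $n$ $\kappa$-trimmed means is within $C\sigma\sqrt{\kappa/t}$ of $\mu$.*

The second lemma gives weights that ignore the $J$ most extreme samples on each side and cancel most of the resulting bias.

**Lemma 2.** *Let $J,d$ be positive integers with $d$ odd and $t\ge16Jd$. There is a sequence $w$ such that:*

1. *$w(N)=N$ for $N\le J$, and $w(N)=0$ for $N\ge t-J$;*
2. *$|w(N)|\le e^{11Jd}$ for all $N$;*
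3. *$H(p)=t^{-1}\mathbb E\,w(\mathrm{Bin}(t,p))$ satisfies $0\le H(p)\le2\min\{p,\,1-p,\,32J/(dt)\}$ on $[0,1]$.*

Both lemmas are proved in the Appendix.

## IV. Distributed Estimation at High Confidence

### A. Local Trimming Thresholds

Lemma 1 leads to the following leaderless algorithm.

> **Algorithm 1: Averaging Lightly Trimmed Means (agent $i$)**
>
> **Input:** $m,\delta,\eta$, and the stream $\tilde x_{i,1},\tilde x_{i,2},\dots$
>
> At each time $t$:
> 1. Insert $\tilde x_{i,t}$ into a balanced search tree that stores subtree sizes and sums.
> 2. Set $\kappa=2+\lceil2\ell/\log(2m)\rceil+2\lfloor\eta t\rfloor$.
> 3. If $\kappa\le t/4$, compute the local $\kappa$-trimmed mean and output its average over the network.

The local work is $O(\log t)$ per sample. On a known connected graph, the exact average can be computed by linear operations along a spanning tree. The next result shows that, at high confidence, this algorithm is optimal up to constants among estimators with at most one leader.

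**Theorem 1.** *There is an absolute constant $C_0$ with the following property. If $0\le s\le m$, $0\le\eta<1/16$, $\ell\ge C_0L^2$ and $t\ge C_0\ell$, then*
$$R_s\asymp\sqrt{\frac{\eta\,\ell}{s+\ell}}+\sqrt{\frac{\ell}{t\,(s+L)}} .$$

The first term is of order $\sqrt\eta$ unless $s$ exceeds $\ell$. It decreases beyond that point because the budget leaves the first $\lceil1/\eta\rceil-1$ samples of each leader uncorrupted.

*Proof of the upper bound.* We apply Lemma 1 in three ways. Its condition on $\kappa$ holds in each case when $C_0$ is large.

- If $s\le L$, use Algorithm 1. Its radius is $C(\sqrt\eta+\sqrt{\ell/(tL)})$.
- If $L<s\le\ell$, treat the leaders' $st$ samples as one group, with $b=s\lfloor\eta t\rfloor$. The radius is $C(\sqrt\eta+\sqrt{\ell/(st)})$.
- If $s>\ell$, let $t_c$ be the largest $u\le t$ with $\eta u<1$. Then $t_c\ge16$ and $1/t_c\le1/t+2\eta$. Treat the first $t_c$ samples of all leaders as one group, with $b=0$. The radius is $C\sqrt{\ell/(st_c)}$. ∎

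### B. Lower Bound

We first reduce to binary data. Under $\mathbb P_\lambda$, agent $i$ holds a *pattern* $x_i\in\{0,1\}^t$, and all bits are independent with mean $p=\lambda/t$. We write $|x_i|$ for the number of ones. We often use $1-p\ge e^{-2p}$ for $0\le p\le1/2$.

**Lemma 3.** *Suppose an estimator (1) has radius $R$. Let $r=R\sqrt{2t}$ and $0<\gamma<t/4$. There is an estimator $F$ of the form (1) on patterns, with the same leaders, such that*
$$\mathbb P_\lambda\big(|F-\lambda|>r\sqrt{\max(\lambda,\gamma)}\big)\le\delta \tag{3}$$
*for all $\lambda\in[0,t]$ and every adversary who flips bits within the budget.*

*Proof.* Add to each bit an independent variable uniform on $[-\sqrt{\gamma/t},\sqrt{\gamma/t}]$, and include these variables in $\omega$. The resulting samples are absolutely continuous, with mean $\lambda/t$ and variance at most $(\lambda+\gamma)/t$. The samples determine the bits, and flipping a bit changes one sample. Take $F=t\hat\mu$. ∎

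Given $\omega$, let $F_0$ be the value of $F$ when all patterns are zero. Let $F^{(i)}(x)$ be its value when agent $i$ has pattern $x$ and all others have zero. Put $f_i=F^{(i)}-F_0$ for non-leaders and $f_i=0$ for leaders. Then $f_i(0)=0$, and by (1),
$$F=F_0+\sum_i f_i(\tilde x_i)\quad\text{whenever all leaders observe zero patterns.} \tag{4}$$

The idea of the lower bound is as follows. When $\lambda$ is tiny, a single agent still sees several ones with probability well above $\delta$, so it must almost ignore them. When $\lambda$ is larger, such patterns are typical, and by (4) the whole network ignores them.

*Proof of the lower bound in Theorem 1.* Let $\kappa=\lfloor\ell/(12L)\rfloor$. For large $C_0$, we have $\kappa\ge\log(30m)$. Let $n=\min\{t,\lceil2\kappa/\eta\rceil\}$, with $n=t$ if $\eta=0$. Call the first $n$ bits of a pattern its *head*, and the remaining bits its *tail*.

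- A tail is *sparse* if, for every $j\ge1$, it has at most $j\kappa$ ones in positions up to $(j+1)n$.
- A pattern is *sparse* if its tail is sparse and its head has at most $\kappa$ ones.
- A pattern is *erasable* if, for every $u$, its first $u$ bits contain at most $\eta u$ ones.

For a small constant $c$, take either
$$p=\frac{c\,\ell}{t(s+L)}\qquad\text{or, if }\eta>0,\qquad p=\frac{c\,\eta\,\ell}{s+\ell}.$$
It suffices to prove $R\ge\sqrt p/6$ for each choice. Put $\lambda=tp$.

In both cases $p\le1/2$ and $np\le\kappa/e^2$. Hence $\mathbb P(\mathrm{Bin}(jn,p)>j\kappa)\le(enp/\kappa)^{j\kappa}\le e^{-j\kappa}$. Therefore all $m$ patterns are sparse with probability at least $1-3me^{-\kappa}\ge0.9$. The same holds for smaller values of $\lambda$.

A pattern is erasable with probability at least $(1-p)^t$. If $\eta>0$, this probability is also at least $1-p/\eta$, by Doob's inequality for the reversed martingale of running averages. For either choice of $p$, any $s$ given patterns are therefore all erasable with probability at least $e^{-2c\ell}\ge\delta^{1/4}$.

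*Step 1: sparse patterns are almost ignored.* Apply Lemma 3 with $\gamma=\lambda/m^4$, and put $a=\gamma+r\sqrt\gamma$. Fix an agent $i$ and a sparse tail $z$.

Under $\mathbb P_\gamma$, consider an adversary who acts only when all tails are sparse. It then replaces the tail of agent $i$ by $z$ and all other tails by zeros. Up to a position $u\in(jn,(j+1)n]$, it changes at most $2j\kappa\le\eta u$ bits per agent, so it respects the budget.

Let $y$ be a head with at most $\kappa$ ones. Under $\mathbb P_\gamma$, the probability that all tails are sparse, agent $i$ has head $y$, and all other heads are zero is at least
$$0.9\,e^{-2np/m^3}\,m^{-4\kappa}\,\mathbb P_\lambda(\text{head}=y)\ \ge\ m^{-5\kappa}\,\mathbb P_\lambda(\text{head}=y).$$
On this event the output is $F^{(i)}(y,z)$. By (3), the output exceeds $a$ in absolute value with probability at most $\delta$. Summing over $y$, and then averaging over $z$ under $\mathbb P_\lambda$, gives
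$$\mathbb P_\lambda\big(x_i\text{ is sparse and }|F^{(i)}(x_i)|>a\big)\le\delta m^{5\kappa}. \tag{5}$$
Also $\mathbb P(|F_0|>a)\le\delta$, by (3) at parameter $0$.

*Step 2: the network ignores typical data.* Under $\mathbb P_\lambda$, let the adversary replace every erasable pattern by zero. Conditioning on $\omega$ shows that, with probability at least $0.9\,\delta^{1/4}$, all leaders observe zero and all other clean patterns are sparse.

Discard the $m$ events in (5), the event $|F_0|>a$, and the failure event in (3). Their total probability is at most
$$\delta(m^{5\kappa+1}+2)\le\delta m^{6\kappa}\le\delta^{1/2}<0.9\,\delta^{1/4}.$$
So some outcome remains. For that outcome, (4) gives $|F|\le(2m+1)a\le3ma$, and (3) gives
$$\lambda\le r\sqrt\lambda+3ma\le\tfrac38\lambda+\tfrac52r\sqrt\lambda .$$
Thus $r\ge\sqrt\lambda/4$, and so $R\ge\sqrt p/6$. ∎

## V. Distributed Estimation at General Confidence Levels

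The preceding proof needs every agent's pattern to be sparse. When $\ell$ is much smaller than $L^2$, a few agents see many more ones than the rest. By giving those patterns large weights, they can compensate for what the others ignore. The next theorem determines how much this helps.

**Theorem 2.** *There are absolute constants $C_0$ and $\delta_0>0$ with the following property. Let $\delta\le\delta_0$ and $t\ge C_0(\ell+L)$, and put*
$$\rho=\frac1{\sqrt t}\min\left\{\frac1{\sqrt{\delta m}},\ \frac{k}{\sqrt{k+L}}\right\}.$$
*Then $R_0\ge R_1\ge c\rho$ for every $\eta\in[0,1/16)$. If $\eta=0$, then $R_0\asymp R_1\asymp\rho$.*

The proof is in the Appendix. For the lower bound, we show that the expectation of a truncated version of the estimator is a polynomial in $\lambda$ that approximates $\lambda$ on an interval of length of order $L$. The confidence requirement forces its lowest coefficients to be small, and the maximum principle limits how well both conditions can hold.

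**Corollary 1.** *Under the assumptions of Theorem 2, suppose also that $\delta\le1/m$. Every linear-consensus estimator with at most one leader has speed-up at most*
$$C\left(\log m+\frac{\log^3m}{\log(1/\delta)}\right)=O(\log^2m).$$
*For $\eta=0$, this bound is attained up to a constant factor without a leader.*

*Proof.* Here $k\asymp\ell/L$ and $1/(\delta m)\ge2^{\ell/L-1}\ge ck$. Hence $t\rho^2\asymp k^2/(k+L)$, and $\ell/(t\rho^2)\asymp L+L^3/\ell$. ∎

## VI. Examples

The table evaluates Theorem 2 for $\eta=0$, large $m$ and at most one leader. In the first row, $a\in(0,1)$ is fixed and the constants may depend on it.

| Failure probability | Order of the best speed-up |
|---|---|
| $\delta=m^{-a}$ | $m^{1-a}\log m$ |
| $\delta=1/m$ | $\log^2m$ |
| $e^{-\log^2m}\le\delta\le1/m$ | $\log^3m/\log(1/\delta)$ |
| $\delta\le e^{-\log^2m}$ | $\log m$ |

*Thresholds taken from a leader's samples.* The algorithm of [1] has worst-case speed-up $O(1)$. To see this, let $t\ge\ell$, and let $X$ be a Bernoulli variable of mean $p=\ell/(4t)$ plus uniform noise on $[-\varepsilon,\varepsilon]$. With probability at least $\sqrt\delta>\delta$, all the leader's samples lie in $[-\varepsilon,\varepsilon]$. Both thresholds, and hence all estimates, then lie there too. Letting $\varepsilon\to0$ shows that the radius is at least $\frac12\sqrt{\ell/t}$ for every $m$. This agrees with the bounds in [1], whose bias term dominates here.

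*Nonlinear merging.* Suppose $\ell\ge m$ and $t\ge C_0\ell$. Let each agent apply Lemma 1 alone, with failure probability $e^{-4\ell/m}$, and take the median of the results. At least half of the agents fail with probability at most $2^me^{-2\ell}\le\delta$. The radius is therefore $C(\sqrt\eta+\sqrt{\ell/(mt)})$. In this regime, one number per agent suffices if the merging step is nonlinear.

*Known variance.* Suppose $\sigma$ is known, $\eta=0$ and $t\ge C_0\ell$. The leader can locate $\mu$ to within $O(\sigma)$ by Lemma 1. The other agents can then clip at distance $\sigma\sqrt{mt/\ell}$ from that estimate and average. Bernstein's inequality gives a speed-up of order $m$. Our lower bounds thus rely on $\sigma$ being unavailable, as it is for the algorithms of [1].

## VII. Conclusions and Future Works

We determined how far robust mean estimation by local processing and linear consensus can be improved when the variance is unknown. With one leader, small $\delta\le1/m$ and $t\ge C\log(1/\delta)$, the worst-case speed-up is at most of order $\log^2m$. At higher confidence it falls to $\log m$, which averaging lightly trimmed means attains.

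One range is not settled. When $\eta>0$ and $\ell<C_0L^2$, the lower bound of Theorem 2 holds, but our signed weights are not shown to tolerate corruption. It would also be useful to extend the analysis to algorithms that feed the consensus state back into their thresholds, since these are not of the form (1).

## References

[1] T. Yao and S. Sundaram. Robust online and distributed mean estimation under adversarial data corruption. arXiv:2209.09624, 2022.

[2] R. Olfati-Saber, J. A. Fax, and R. M. Murray. Consensus and cooperation in networked multi-agent systems. *Proceedings of the IEEE*, 95(1), 2007.

[3] G. Biau, K. Bleakley, and B. Cadre. The statistical performance of collaborative inference. arXiv:1507.00171, 2015.

[4] O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'IHP Probabilités et Statistiques*, 48(4), 2012.

[5] L. Devroye, M. Lerasle, G. Lugosi, and R. I. Oliveira. Sub-Gaussian mean estimators. *Annals of Statistics*, 44(6), 2016.

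[6] G. Lugosi and S. Mendelson. Robust multivariate mean estimation: the optimality of trimmed mean. *Annals of Statistics*, 49(1), 2021.

[7] R. I. Oliveira, P. Orenstein, and Z. F. Rico. Finite-sample properties of the trimmed mean. arXiv:2501.03694, 2025.

[8] Y. Zhang, J. C. Duchi, and M. J. Wainwright. Communication-efficient algorithms for statistical optimization. *Journal of Machine Learning Research*, 14, 2013.

[9] J. D. Rosenblatt and B. Nadler. On the optimality of averaging in distributed statistical learning. *Information and Inference*, 5(4), 2016.

[10] O. Shamir, N. Srebro, and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. In *ICML*, 2014.

[11] S. Minsker and N. Strawn. Distributed statistical estimation and rates of convergence in normal approximation. arXiv:1704.02658, 2017.

[12] K. Otsuka, M. Meyer, Y. Takezawa, M. Yamada, and A. Koloskova. Robustifying asynchronous SGD via soft throttling. arXiv:2609.39357, 2026.

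[13] G. Kamath, A. Mouzakis, M. Regehr, V. Singhal, T. Steinke, and J. Ullman. A bias-accuracy-privacy trilemma for statistical estimation. arXiv:2301.13334, 2023.

[14] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47(2), 2019.

[15] G. G. Lorentz. Approximation by incomplete polynomials (problems and results). In *Padé and Rational Approximation*. Academic Press, 1977.

[16] H. Buhrman, I. Newman, H. Röhrig, and R. de Wolf. Robust polynomials and quantum algorithms. *Theory of Computing Systems*, 40(4), 2007.

[17] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

## Appendix

We use Bernstein's inequality in the following form. Let $\delta\le1/2$, and consider $N$ i.i.d. variables with variance at most $v^2$ and absolute value at most $M$. With probability at least $1-\delta/4$, their average is within $C(v\sqrt{\ell/N}+M\ell/N)$ of its mean. We also need two standard facts about symmetric sums.

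**Lemma 4.** *Let $\xi_1,\dots,\xi_m$ be independent and symmetric, let $a>0$, and suppose $\pi=\mathbb P(|\sum_i\xi_i|>a)\le1/8$. Then:*

1. *$\sum_i\mathbb P(|\xi_i|>a)\le4\pi$;*
2. *if $|\xi_i|\le2a$ for all $i$, then $\sum_i\mathbb E\xi_i^2\le4a^2$.*

*Proof.* Lévy's inequality [17, Proposition 2.3] states that $\mathbb P(\max_i|\xi_i|>a)\le2\pi$. By independence, $\sum_i\mathbb P(|\xi_i|>a)\le-\log(1-2\pi)\le4\pi$.

For part 2, suppose $V=\sum_i\mathbb E\xi_i^2>4a^2$. Then $\mathbb E(\sum_i\xi_i)^4\le3V^2+4a^2V\le4V^2$. The Paley–Zygmund inequality gives $\pi\ge\mathbb P((\sum_i\xi_i)^2>V/4)\ge9/64$, a contradiction. ∎

### A. Proof of Lemma 1

By translation and scaling, take $\mu=0$ and $\sigma=1$. Put
$$\tau=\sqrt{t/\kappa},\qquad M=(2n)^{1/4}\sqrt{et/q}\ \ge\ \tau .$$
A given group has more than $q$ clean samples outside $[-M,M]$ with probability at most $(et/(qM^2))^q=(2n)^{-q/2}$. So with probability at least $1-\delta/2$, no group does. We work on this event.

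Fix a group, a sign and a level $y$ in (2). Let $N$ and $\tilde N$ be the clean and corrupted counts, so that $|N-\tilde N|\le b$.

- For $y\le\tau$, we use $|g(\tilde N)-N|\le\kappa+b\le2\kappa$.
- For $y>\tau$, we use $0\le g(\tilde N)\le2\tilde N\mathbf 1\{\tilde N>\kappa\}\le4N\mathbf 1\{N>q\}$. The last expression vanishes for $y\ge M$.

Let $\phi$ denote clipping to $[-\tau,\tau]$, and let $\chi(x)=(\min\{|x|,M\}-\tau)_+$. Write $\bar\phi$ and $\bar\chi$ for their averages over the $nt$ clean samples. Integrating the two bounds and averaging over groups gives
$$|\hat\mu-\bar\phi|\le4\kappa\tau/t+4\bar\chi .$$

Both $\phi(X)$ and $\chi(X)$ are bounded by $M$ and have variance at most $1$. Their means are at most $\mathbb E(|X|-\tau)_+\le1/\tau$ in absolute value. Outside a further event of probability $\delta/2$, Bernstein's inequality gives
$$|\hat\mu|\le C\left(\sqrt{\frac\kappa t}+\sqrt{\frac{\ell}{nt}}+\frac{M\ell}{nt}\right).$$
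Since $\ell\le q\log(2n)$, the last two terms are at most $C\sqrt{q/t}$. ∎

### B. Proof of Lemma 2

Let $T_d$ be the Chebyshev polynomial of degree $d$, and define
$$D(y)=\frac{1-T_d(1-2y)}{2d^2y}.$$
This is a polynomial of degree $d-1$ with $D(0)=1$. Its roots lie in $(0,1]$, so its coefficients alternate in sign. Since $d$ is odd,
$$D(\sin^2\alpha)=\frac{\sin^2d\alpha}{d^2\sin^2\alpha},\qquad D(\cosh^2\alpha)=\frac{\cosh^2d\alpha}{d^2\cosh^2\alpha},\qquad D(-\sinh^2\alpha)=\frac{\sinh^2d\alpha}{d^2\sinh^2\alpha}.$$
For $y>0$, these identities give
$$0\le e^{-2dy}D(y)\le\min\{1,1/(d^2y)\},\qquad D(-y)\le e^{2d\sqrt y}. \tag{6}$$

Let $n=\lfloor t/(8J)\rfloor\ge t/(16J)$, and define
$$\theta(p)=(1-p)^{n+1}D\Big(\frac{np}{2d}\Big),\qquad H(p)=p\sum_{j=J}^{2J}\binom{2J}{j}\theta(p)^j(1-\theta(p))^{2J-j}.$$
The degree of $H$ is at most $1+2J(n+d)\le t/2$. Hence there is a unique sequence $w$ with
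$$tH(p)=\sum_{N=0}^t w(N)\binom tNp^N(1-p)^{t-N}. \tag{7}$$

*Property 3.* By (6), $0\le\theta(p)\le(1-p)\min\{1,2/(dnp)\}$ on $(0,1]$. The sum defining $H$ equals $\mathbb P(\mathrm{Bin}(2J,\theta)\ge J)$, which is at most $\min\{1,2\theta\}$ by Markov's inequality. Thus $0\le H(p)\le\min\{p,2(1-p),4/(dn)\}$.

*Property 1.* Since $\theta(0)=1$, the polynomial $H(p)-p$ is divisible by $p^{J+1}$. The coefficients of $tp$ in the basis (7) are $N$, so $w(N)=N$ for $N\le J$. Also, $H$ is divisible by $\theta^J$, and hence by $(1-p)^{J+1}$. So $w(N)=0$ for $N\ge t-J$.

*Property 2.* For $i+j\le t/2$, the $N$th coefficient of $p^i(1-p)^j$ in the basis (7) is
$$\frac{(N)_i\,(t-N)_j}{(t)_{i+j}}\in\Big[0,\ (2N/t)^ie^{-Nj/t}\Big],$$
where $(\cdot)_i$ is the falling factorial. We can therefore bound $|w(N)|$ as follows: expand $tH$ in $p$ and $1-p$, take absolute values of the coefficients, and substitute $2N/t$ for $p$ and $e^{-N/t}$ for $1-p$.

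Put $v=nN/t$. By (6), this substitution turns $\theta$ into a number
$$\bar\theta\le e^{-v}D(-v/d)\le e^{-v+2\sqrt{dv}}\le e^{2d-v/2}.$$
Since $N\le16Jv$ and $ve^{-v/2}\le1$, we obtain
$$|w(N)|\le2N\,4^J\,\bar\theta(1+\bar\theta)^{2J-1}\le32J\,16^Je^{4Jd}\le e^{11Jd}. \qquad ∎$$

### C. Proof of the Upper Bound in Theorem 2

The overall sample mean has radius $(\delta mt)^{-1/2}$ by Chebyshev's inequality. If $k>L/1056$, Lemma 1 gives radius $C\sqrt{k/t}\le Ck/\sqrt{t(k+L)}$. It remains to achieve radius $Ck/\sqrt{tL}$ when $k\le L/1056$.

Let $J=12k$, and let $d$ be the largest odd integer not exceeding $L/(88J)$. Then $d\asymp L/k$. Take $w$ from Lemma 2, so that $|w|\le m^{1/8}$. The estimator is the average of $W$ over the $m$ agents.

Take $\mu=0$ and $\sigma=1$, and put $M=m^{1/8}\sqrt t$. The probability that some agent has more than $J$ samples outside $[-M,M]$ is at most
$$m(t/M^2)^J=m^{1-3k}\le\delta/2 .$$
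Outside this event, clipping all samples to $[-M,M]$ leaves the estimator unchanged. This follows from (2), because $g(N)=0$ for $N\le J$. So it suffices to analyze the estimator on clipped samples.

On those samples, agent $i$ reports its sample mean plus a correction $\Delta_i$. The corrections are i.i.d. By (2),
$$|\Delta_i|\le4m^{1/8}M/t=4m^{1/4}/\sqrt t .$$
For $N\sim\mathrm{Bin}(t,p)$, we have $\mathbb E[g(N)-N]=t(H(1-p)-H(p))$. Property 3 and the bound $\mathbb P(\pm X>y)\le y^{-2}$ give
$$|\mathbb E\Delta_i|\le4\int_0^\infty\min\Big\{y^{-2},\frac{32J}{dt}\Big\}\,dy=8\sqrt{\frac{32J}{dt}}\le\frac{Ck}{\sqrt{tL}} .$$

Clipping shifts the mean by at most $1/M$. Apply Bernstein's inequality to the $mt$ clipped samples and to the $m$ corrections. With probability at least $1-\delta/2$, the remaining error is at most
$$\frac1M+C\left(\sqrt{\frac\ell{mt}}+\frac{M\ell}{mt}+\frac{m^{1/4}}{\sqrt t}\Big(\sqrt{\frac\ell m}+\frac\ell m\Big)\right).$$
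Since $\ell\le L^2$, this is at most $Cm^{-1/8}/\sqrt t\le C/\sqrt{tL}$. ∎

### D. Proof of the Lower Bound in Theorem 2

We use no corruption. If $\ell\ge C_0L^2$, Theorem 1 gives $R_1\ge c\sqrt{k/t}\ge c\rho$. So assume $\ell<C_0L^2$. By taking $\delta_0$ small, we may then assume that $m$ exceeds any given absolute constant. All estimates below are for large $m$, uniformly in the other parameters.

Steps 1–5 treat the case $\delta\le m^{-0.9}$, and Step 6 treats the rest.

Put $\Lambda=L/1000$, so that $e^\Lambda=m^{0.001}$. Define a grid $\lambda_n=4^{-n}\Lambda$ for $0\le n\le n_*$, where $n_*=O(L)$ is chosen so that $\gamma:=\lambda_{n_*}\in(m^{-4}/4,\,m^{-4}]$. Apply Lemma 3 with this $\gamma$.

We must show that $r\ge c\rho\sqrt t$. Here $m^{-0.05}\le\rho\sqrt t\le L$, and (3) remains true if $r$ is increased. So we may assume
$$m^{-0.06}\le r\le L .$$

*Step 1: tails of the summands.* Let $S=\sum_if_i(x_i)$ and
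$$\varphi_\lambda(\omega)=\mathbb P_\lambda\big(|S-\lambda|>2r\sqrt\lambda\ \big|\ \omega\big).$$
Given $\omega$, the leader's pattern is independent of $S$, and it is zero with probability at least $e^{-2\lambda}$. Also $\mathbb P(|F_0|>r\sqrt\gamma)\le\delta$. Hence (3) and (4) give
$$\mathbb E\varphi_\lambda\le2\delta e^{2\lambda},\qquad\gamma\le\lambda\le\Lambda . \tag{8}$$

Call $\omega$ *good* if $\varphi_\lambda(\omega)\le m^{-0.05}$ at every grid point. By Markov's inequality and a union bound, $\omega$ is good with probability at least $1-m^{-0.84}$.

Fix a good $\omega$ and a grid point $\lambda$, and let $x'$ be an independent copy of the patterns. Apply Lemma 4(1) to $\xi_i=f_i(x_i)-f_i(x_i')$, with $a=4r\sqrt\lambda$ and $\pi\le2\varphi_\lambda(\omega)$. Since $x_i'=0$ with probability at least $e^{-2\lambda}$ and $f_i(0)=0$, we obtain
$$\sum_i\mathbb P_\lambda\big(|f_i(x_i)|>4r\sqrt\lambda\ \big|\ \omega\big)\le8e^{2\lambda}\varphi_\lambda(\omega). \tag{9}$$

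*Step 2: passing to expectations.* Let $B=4r\sqrt\Lambda$. Define
$$g_i=f_i\,\mathbf 1\{|f_i|\le B\}\,\mathbf 1\{\omega\text{ is good}\},\qquad G=\sum_ig_i(x_i),\qquad h(\lambda)=\mathbb E_\lambda G .$$
For a single pattern $x$ and any $\lambda\le\Lambda$,
$$\mathbb P_\lambda(x_i=x)\le e^{2\Lambda}\,\mathbb P_\Lambda(x_i=x). \tag{10}$$
Combining (8), (9) at $\Lambda$, and (10) gives, for $\gamma\le\lambda\le\Lambda$,
$$\mathbb P_\lambda\big(|G-\lambda|>2r\sqrt\lambda\big)\le2\delta e^{2\Lambda}+m^{-0.84}+16\delta e^{6\Lambda}\le m^{-0.8}. \tag{11}$$

For good $\omega$, (9) also gives
$$\mathbb P_\Lambda\big(|G(x)-G(x')|>B\mid\omega\big)\le18e^{2\Lambda}m^{-0.05}\le1/8 .$$
Apply Lemma 4(2) to $g_i(x_i)-g_i(x_i')$ with $a=B$. Restricting each expectation to the event $x_i'=0$ and then using (10), we get, for every $\omega$ and every $\lambda\le\Lambda$,
$$\sum_i\mathbb E_\lambda[g_i^2\mid\omega]\le4B^2e^{4\Lambda}\le v^2,\qquad v:=rm^{0.01}.$$
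Thus $|\mathbb E_\lambda[G\mid\omega]|\le\sqrt m\,v$ and $\mathrm{Var}_\lambda(G\mid\omega)\le v^2$. By Cauchy–Schwarz, the event in (11) contributes at most
$$(\Lambda+\sqrt m\,v)m^{-0.8}+vm^{-0.4}\le r\varepsilon,\qquad\varepsilon:=m^{-0.28},$$
to $\mathbb E_\lambda|G-\lambda|$. Therefore
$$|h(\lambda)-\lambda|\le r(2\sqrt\lambda+\varepsilon),\qquad0\le\lambda\le\Lambda . \tag{12}$$
For $\lambda<\gamma$, this follows directly from $|h(\lambda)|\le mB\lambda$.

*Step 3: the lowest coefficients are small.* We have
$$h(\lambda)=\sum_{j=1}^tb_j\binom tj\Big(\frac\lambda t\Big)^j\Big(1-\frac\lambda t\Big)^{t-j},\qquad b_j=\sum_i\mathbb E\big[g_i(x_i)\ \big|\ |x_i|=j\big]. \tag{13}$$
The numbers $b_j$ do not depend on $\lambda$, and $|b_j|\le mB$. Since $\mathbb P_\lambda(|x_i|=j)\ge(\lambda/j)^je^{-2\lambda}$, (8) and (9) give, at every grid point,
$$\sum_i\mathbb P\big(|g_i|>4r\sqrt\lambda\ \big|\ |x_i|=j\big)\le\min\big\{m,\ 16\delta e^{6\lambda}(j/\lambda)^j\big\}. \tag{14}$$

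For $j=1$, splitting the range of $|g_i|$ along the grid gives
$$|b_1|\le\frac{4r}m+\sum_{n=1}^{n_*}8r\sqrt{\lambda_n}\,\min\Big\{m,\frac{16\delta e^{6\lambda_n}}{\lambda_n}\Big\}\le Cr\sqrt{\delta m}+\frac12 . \tag{15}$$
Indeed, the terms with $\lambda_n\le1$ are bounded by two geometric series that meet at $\lambda_n\asymp\delta/m$. The remaining terms total at most $Cr\delta e^{6\Lambda}=o(1)$.

Now let $\kappa=\lfloor\ell/(10L)\rfloor\le C_0L$. If $1\le j\le\kappa$, then $j/\gamma\le m^5$, so $\delta(j/\gamma)^j\le\delta^{1/2}\le m^{-5}$. Using (14) at $\lambda=\gamma$,
$$|b_j|\le4r/m+32Bm^{-5}\le r\varepsilon,\qquad1\le j\le\kappa . \tag{16}$$

*Step 4: a bound in the complex plane.* Let $h_1$ be the sum (13) restricted to $j>\kappa$. Put $Q(z)=h_1(z^2)-z^2$ and $U=\sqrt\Lambda$. By (12) and (16),
$$|Q(u)|\le2r(|u|+\varepsilon),\qquad-U\le u\le U. \tag{17}$$
By (13), $|h_1(z)|\le mBe^{2|z|}$ for all complex $z$.

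Consider the rectangle $|\mathrm{Re}\,z|\le U$, $0\le\mathrm{Im}\,z\le U$. The function $\Phi(z)=Q(z)/(z+\mathrm i\varepsilon)$ is analytic on it. We have $|\Phi|\le rm^2$ throughout the rectangle, and $|\Phi|\le3r$ on its bottom side.

For $z=x+\mathrm iy$, the function $E(z)=\exp(2000(2\mathrm iUz-z^2))$ has modulus
$$\exp\big(2000(-2Uy-x^2+y^2)\big).$$
This is at most $1$ on the bottom side, and at most $e^{-2000U^2}=m^{-2}$ on the other three sides. By the maximum principle, $|\Phi E|\le3r$ on the rectangle.

On the rectangle, $1/|E(z)|\le e^{6000U|z|}\le e^{200\sqrt L|z|}$. Since $Q$ has real coefficients, reflection in the real axis gives
$$|Q(z)|\le3r(|z|+\varepsilon)\,e^{200\sqrt L\,|z|},\qquad|z|\le U. \tag{18}$$

*Step 5: conclusion for $\delta\le m^{-0.9}$.* Suppose first that $\kappa=0$, so that $k\le10$. The coefficient of $z^2$ in $Q$ is $b_1-1$. Cauchy's estimate on the circle $|z|=L^{-1/2}$, together with (18), gives $|1-b_1|\le Cr\sqrt L$. Combining this with (15),
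$$\tfrac12\le Cr\big(\sqrt{\delta m}+\sqrt L\big).$$
Hence $r\ge c\rho\sqrt t$.

Suppose next that $\kappa\ge1$, so that $\kappa\asymp k$. Then
$$Q(z)=-z^2+\sum_{n\ge2\kappa+2}Q_nz^n .$$
Let $u=c_1\kappa/\sqrt L$, where the constant $c_1\le1/400$ is small enough that $2u\le U$. For large $m$, we have $u\ge\varepsilon$. Cauchy's estimate on $|z|=2u$ gives $|Q_n|\le9ru\,e^\kappa(2u)^{-n}$. Using (17),
$$u^2\le|Q(u)|+\sum_{n\ge2\kappa+2}|Q_n|u^n\le4ru+9ru\,e^\kappa2^{-2\kappa-1}\le9ru .$$
Thus $r\ge u/9\ge ck/\sqrt L\ge c\rho\sqrt t$.

*Step 6: the case $\delta>m^{-0.9}$.* Let $m'=\lfloor\delta^{-1.1}\rfloor\le m$. Merge the agents into $m'$ groups of size at most $\lceil m/m'\rceil$. Regard each group as one agent with $t'=\lceil m/m'\rceil t\le2mt/m'$ samples, ignoring any surplus samples. The estimator keeps the form (1), with the leader's group as the new leader.

For small $\delta_0$, the number $m'$ is large, $1/m'\le\delta\le(m')^{-0.9}$, and $\delta m'\ge1+\log m'$. The case already proved therefore gives
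$$R_1\ge\frac{c}{\sqrt{\delta m't'}}\ge\frac{c}{\sqrt{2\delta mt}}\ge c\rho . \qquad ∎$$
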